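\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}

\title{Lower bounds on the number of iterations of the least-squares algorithm for the Neumann boundary control of a semi-linear wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the iterations that the least-squares algorithm of M\"unch and Tr\'elat, in the Neumann boundary version of Claret (2024), needs to control $\partial_{tt}y-\partial_{xx}y+f(y)=0$. We take Claret's test problem: $f(r)=-c\,r\ln^2(1+|r|)$ with $c>0$, the initial state $(R(\cos\pi x-1),0)$, and the linear control as initial guess. As $R\to\infty$, the error stays above a fixed fraction of its initial value during at least $R^{\exp(\sqrt c)-1-o(1)}$ iterations, however small $c$ is. This holds for every choice of the linear controls and for all steps in $[0,1]$ that do not increase the error. The exponent is attained for the one-sided version of $f$ and a suitable initial guess. With half the exponent, we also bound from below the number of segments of any polygonal descent path from the linear control to a solution. In contrast, a truncated Newton method needs $O(\ln R)$ iterations whenever $f'(r)=O(\ln^2|r|)$ at infinity, with no smallness condition.
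\end{abstract}

\section{Introduction and main results}

Let $\Omega:=(0,1)$, $T>2$, $Q_T:=\Omega\times(0,T)$ and $\Box:=\partial_{tt}-\partial_{xx}$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(Q_T)$ and $L^\infty(Q_T)$, and $H^1_{(0)}(\Omega)$ for the functions of $H^1(\Omega)$ that vanish at $0$. We fix $f\in\mathcal C^1(\mathbb R)$ and $(u_0,u_1)\in H^1_{(0)}(\Omega)\times L^2(\Omega)$. For an amplitude $R\ge2$, we look for a control $v\in L^2(0,T)$ and a state $y$ such that
\begin{equation}\tag{$\star$}\label{sys}
\left\{\begin{aligned}
&\Box y+f(y)=0, && Q_T,\\
&y(0,\cdot)=0,\quad \partial_xy(1,\cdot)=v, && (0,T),\\
&(y,\partial_ty)(\cdot,0)=R(u_0,u_1),\quad (y,\partial_ty)(\cdot,T)=(0,0), && \Omega.
\end{aligned}\right.
\end{equation}

Let $\A$ be the set of $y\in\mathcal C^0([0,T];H^1_{(0)}(\Omega))\cap\mathcal C^1([0,T];L^2(\Omega))$ with $\Box y\in L^2(Q_T)$ that satisfy the last two lines of \eqref{sys}, in the weak sense, for some $v\in L^2(0,T)$. Let $\A_0$ be the same set with zero initial data. Since $y$ determines $v$, we omit $v$ from the notation. The solutions of \eqref{sys} are the zeros in $\A$ of
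\[
F(y):=\Box y+f(y),\qquad E(y):=\tfrac12\|F(y)\|^2 .
\]
We call \emph{damped Newton sequence} any sequence in $\A$ such that
\begin{equation}\tag{DN}\label{DN}
y_{k+1}=y_k-\lambda_kY_k,\qquad \lambda_k\in[0,1],\qquad Y_k\in\A_0,\qquad \Box Y_k+f'(y_k)Y_k=F(y_k).
\end{equation}
The least-squares algorithm (LS) of \cite{Cl} is the case where $Y_k$ minimizes $\|Y\|^2+\|\partial_xY(1,\cdot)\|^2_{L^2(0,T)}$ among these directions and $\lambda_k$ minimizes $E(y_k-\lambda Y_k)$ over $[0,1]$. Its usual initial guess is $y_0=R\bar y$, where $\bar y$ is a solution of $\Box\bar y=0$ controlled from $(u_0,u_1)$ to rest.

Zuazua \cite{Zu} proved the controllability of the $1$d semi-linear wave equation when $f$ grows at most like $\beta|r|\ln^2|r|$ with $\beta$ small. Cannarsa, Komornik and Loreti \cite{CKL} weakened this condition and removed the smallness. The least-squares algorithm for waves is due to M\"unch and Tr\'elat \cite{MT} for distributed controls. It was extended to higher dimensions in \cite{BoLM} and to \eqref{sys} in \cite{Cl}. By \cite[Theorems 3 and 7]{Cl}, (LS) converges if $f'$ is $\alpha$-H\"older continuous with $\alpha\in(0,1]$ and $\limsup_{|r|\to\infty}|f'(r)|/\ln^2|r|$ is small. The convergence has order $1+\alpha$ after finitely many iterations.

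Our subject is the length of this first phase. The upper bound of \cite[Remark 5]{MT} is polynomial in $R$, and we know of no lower bound. The experiments of \cite{Cl} use, up to a change of sign of $y$,
\begin{equation}\label{test}
f_c(r):=-c\,r\ln^2(1+|r|),\qquad u_0(x)=1-\cos\pi x,\qquad u_1=0 .
\end{equation}
For $c=2$ and $R=20$, (LS) takes $143$ iterations while the undamped Newton method takes $7$. One may hope to close this gap with a better line search or better linear controls. We show that for large data this is impossible as long as $E$ is required to decrease.

Fix $c>0$, put $r_+:=\max(r,0)$ and $g(r):=c\,r_+\ln^2(1+r_+)$, and consider the assumption
\begin{equation}\tag{H}\label{H}
f(r)=-g(r)\qquad\text{for all } r\ge0 .
\end{equation}
Both $f_c$ and the one-sided function $-g$ satisfy \eqref{H}. For small $c$, both also satisfy the assumptions of \cite[Theorem 7]{Cl} with $\alpha=1$.

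The control has no influence on the triangle $K:=\{x\ge0,\ t\ge0,\ x+t\le1\}$. With $u_0,u_1$ extended as odd functions, the free wave on $K$ is
\[
w(x,t):=\frac{u_0(x+t)+u_0(x-t)}2+\frac12\int_{x-t}^{x+t}u_1 .
\]
Let $\tau^\star\in[0,1]$ be the supremum of the $\tau>0$ for which there is $x_0\in(0,1-\tau]$ with
\begin{equation}\label{sign}
w>0\ \text{ on }\{x_0\}\times[0,\tau],\qquad w\ge0\ \text{ on }\{(x,t)\in K;\ |x-x_0|\le\tau-t\},
\end{equation}
and $\tau^\star:=0$ if there is no such $\tau$. By continuity, $\tau^\star>0$ as soon as $u_0$ is positive somewhere. For the data \eqref{test}, the odd extension of $u_0$ is increasing on $[-1,1]$. Hence $w>0$ on $K\cap\{x>0\}$ and $\tau^\star=1$.

\begin{theorem}\label{T1}
Assume \eqref{H} and $\tau^\star>0$. Let $C_0>0$ and $0<\theta<e^{\tau^\star\sqrt c}-1$. There exist $C,R_0>0$ such that, for $R\ge R_0$, every damped Newton sequence with
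\begin{equation}\label{hyp}
\Box y_0=0,\qquad \sup_{k\ge0}\|F(y_k)\|\le C_0R\ln^2R
\end{equation}
satisfies
\[
\sum_{k<n}\lambda_k\le\frac C{\ln R}\qquad\text{and}\qquad \|F(y_n)\|\ge\frac{R\ln^2R}{C}\qquad\text{for all } n\le R^\theta .
\]
\end{theorem}

Condition \eqref{hyp} holds when $f=f_c$, $y_0=R\bar y$ and $E(y_k)\le E(y_0)$ for all $k$. Thus, on the problem \eqref{test}, (LS) keeps a fixed fraction of its initial error during at least $R^{e^{\sqrt c}-1-o(1)}$ iterations. As $f_c$ is odd, a positive power of $R$ is needed for every $u_0\ne0$ and every $c>0$. The proof rests on a sign property. On the set where \eqref{sign} holds, all the Newton remainders have the same sign, so they accumulate in the residual.

The exponent cannot be increased under the assumptions of Theorem \ref{T1}, even for (LS). Put
\[
\Theta(x,t):=\vartheta(t+x)-\vartheta(t-x),\qquad \vartheta(s):=\min(\max(s,1),T-1).
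\]
Then $\Theta\in\A_0$, $\Box\Theta=0$ and $\Theta\ge0$.

\begin{theorem}\label{T2}
Let $f=-g$ and assume $w>0$ on $K\cap\{x>0\}$. Let $\delta>0$ and $\varepsilon\in(0,1]$. For $R$ large enough, and then $H$ large enough, the algorithm \textup{(LS)} started at $y_0=R\bar y-H\Theta$ satisfies \eqref{hyp} with $C_0$ independent of $R$ and $H$, and
\[
R^{e^{\sqrt c}-1-\delta}\le\min\{k;\ \|F(y_k)\|\le\varepsilon\}\le R^{e^{\sqrt c}-1+\delta}.
\]
\end{theorem}

Other descent directions do not remove the power of $R$.

\begin{theorem}\label{T3}
Let $f=f_c$ and assume $\tau^\star>0$. Let $C_0>0$ and $0<\theta<\frac12(e^{\tau^\star\sqrt c}-1)$. The following holds for $R$ large enough. If $y_0,\dots,y_n\in\A$ satisfy $\|y_0\|\le C_0R$, $\|F(y_n)\|\le1$ and
\[
\|F((1-\sigma)y_k+\sigma y_{k+1})\|\le C_0R\ln^2R\qquad\text{for all } k<n,\ \sigma\in[0,1],
\]
then $n\ge R^\theta$.
\end{theorem}

This covers every polygonal path from $R\bar y$ to a solution along which $E$ does not increase. In finite dimension, it is classical that requiring the residual to decrease can force short Newton steps \cite{AO,De}. Jarre \cite{Ja} proved an exponential lower bound for polygonal descent paths of a polynomial built by Nesterov, and Theorem \ref{T3} is a statement of the same type. Our proofs use two other classical ideas: the comparison principle for waves in low dimension \cite{Ke}, and the monotonicity of Newton iterates for convex problems \cite{BK}.

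The last result shows that the power of $R$ is due to the descent requirement and not to the control problem.

\begin{theorem}\label{T4}
Assume $|f'(r)|\le\beta\ln^2(2+|r|)$ on $\mathbb R$ for some $\beta>0$, of any size. There is $C>0$ such that, for every $R\ge2$, the truncated Newton sequence \eqref{TN} of Section \ref{S4}, with controls $v_k$, converges to a solution $(y^\ast,v^\ast)$ of \eqref{sys}, and
\[
\|y_k-y^\ast\|_\infty+\|v_k-v^\ast\|_{L^2(0,T)}+\|F(y_k)\|\le R^C2^{-k},\qquad k\ge0 .
\]
If moreover $f'$ is $\alpha$-H\"older continuous on $\mathbb R$ with $\alpha\in(0,1]$, there is $k_0\le C\ln R$ such that $\|y_k-y^\ast\|_\infty\le2^{-(1+\alpha)^{k-k_0}}$ for $k\ge k_0$.
\end{theorem}

As in (LS), each iteration controls one linear wave equation with a potential. The ingredients of Theorem \ref{T4} are known. The control is built by exchanging the roles of $x$ and $t$, as in \cite{Zu,CKL,LR}. The error is measured with an exponential weight whose parameter is of order $\ln R$. Such weights are used in the fixed-point schemes of \cite{BhLM,CLM}, which treat Dirichlet controls with a logarithmic exponent at most $3/2$ and a small constant.

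\medskip
\textbf{Outline.} Section \ref{S2} collects estimates for the linear equation on $K$. Theorems \ref{T1}, \ref{T2} and \ref{T3} are proved in Section \ref{S3}, and Theorem \ref{T4} in Section \ref{S4}. Section \ref{S5} returns to the experiments of \cite{Cl}, and Section \ref{S6} lists what remains open. From now on $L:=\ln R$. The constants $C$ may depend on all the fixed parameters, but not on $R$, $H$ or the sequence.

\section{Linear wave equation outside the reach of the control}\label{S2}

\subsection{Representation and comparison}

We say that a closed set $D\subset K$ is \emph{causal} if, with each of its points $(x,t)$, it contains all $(\xi,s)\in K$ such that $|\xi-x|\le t-s$. For $B\in L^2(D)$ and $(x,t)\in D$, let
\[
\G B(x,t):=\frac12\int_0^t\int_{|x-(t-s)|}^{x+t-s}B(\xi,s)\dd\xi\dd s .
\]
The domain of integration lies in $D$. By d'Alembert's formula and odd reflection at $x=0$, we have on $K$
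\begin{equation}\label{rep}
y=Rw+\G\Box y\quad\text{for } y\in\A,\qquad Y=\G\Box Y\quad\text{for } Y\in\A_0 .
\end{equation}
The operator $\G$ preserves the order. It also satisfies
\begin{equation}\label{G}
|\G B|\le\|B\|_{L^2(D)},\qquad\text{and}\qquad |\G B|\le\int_0^t(t-s)h(s)\dd s\quad\text{if } |B|\le h(t).
\end{equation}

\begin{lemma}\label{comp}
Let $D$ be causal, and let $A,z,z_1,z_2$ be bounded on $D$ with $A\ge0$.
\begin{enumerate}
\item[(i)] If $z\ge\G(Az)$ on $D$, then $z\ge0$ on $D$.
\item[(ii)] If $z_1-\G g(z_1)\le z_2-\G g(z_2)$ on $D$, then $z_1\le z_2$ on $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), the negative part of $z$ satisfies $z_-\le(\sup A)\,\G z_-$. Iterating with \eqref{G} gives $z_-\le(\sup z_-)(\sup A)^j/(2j)!$ for all $j$, so $z_-=0$. For (ii), apply (i) to $z_2-z_1$, with $A$ the difference quotient of $g$.
\end{proof}

The function $g$ is nondecreasing, convex and of class $\mathcal C^2$ on $\mathbb R$. Direct differentiation gives
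\begin{equation}\label{g}
g'(r)\ge c\ln^2(1+r)\ \ (r\ge0),\qquad g'(r)\sim c\ln^2r\ \ (r\to\infty),\qquad g''(r)\ge\frac{2c\ln(1+r)}{1+r}\ge\frac cr\ \ (r\ge2).
\end{equation}
All our upper bounds use the function $m(t):=\exp(\ell e^{bt})$, with $\ell,b>0$. Since $m'(0)>0$ and $m''\ge b^2m\ln^2m$,
\begin{equation}\label{m}
m(t)\ge m(0)+\int_0^t(t-s)\,b^2m(s)\ln^2m(s)\dd s .
\end{equation}
If $b>\sqrt c$ and $\ell$ is large enough, then $b^2m\ln^2m\ge g'(m)m\ge g(m)$. Hence, on $K$,
\begin{equation}\label{super}
m\ge m(0)+\G\big(g'(m)m\big)\ge m(0)+\G g(m).
\end{equation}

\subsection{A lower estimate for large potentials}\label{S22}

Assume $\tau^\star>0$ and let $1<\gamma<e^{\tau^\star\sqrt c}$. We choose $a\in(0,\sqrt c)$, times $0<\tau'<\tau<\tau^\star$ and an integer $J\ge1$ such that
\[
p_J(\tau')\ge\gamma,\qquad\text{where}\quad p_i(t):=\sum_{l=0}^i\frac{(at)^l}{l!}.
\]
Condition \eqref{sign} holds for some $x_0$ and some time $\tau_1>\tau$. The set
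\[
D:=\{(x,t)\in K;\ t\le\tau,\ |x-x_0|\le\tau_1-t\}
\]
is causal, and $w\ge0$ on $D$. For a small $h_0\in(0,x_0)$ and $h_i:=2^{-i}h_0$, the rectangles
\[
S_i:=[x_0-h_i,x_0+h_i]\times[0,\tau]
\]
lie in $D$, and $w\ge w_\ast$ on $S_0$ for some $w_\ast>0$. We put $\omega:=S_J\cap\{t\ge\tau'\}$. None of these objects depends on $R$.

\begin{proposition}\label{growth}
For $R$ large enough, the following holds for each $0\le i<J$. Let $A\in L^\infty(D)$ and $B\in L^2(D)$ be nonnegative, with
\[
A\ge c\ln^2\big(L^{-6}R^{p_i(t)}\big)\qquad\text{and}\qquad B\ge R\qquad\text{on } S_i .
\]
Then every bounded $Z$ with $Z\ge\G(AZ+B)$ on $D$ satisfies
\begin{equation}\label{Zlow}
Z\ge L^{-4}R^{p_{i+1}(t)}-RL^{-2}\qquad\text{on } S_{i+1}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\chi(x):=4\cos^4\big(\pi(x-x_0)/(2h_i)\big)$ for $|x-x_0|\le h_i$, and $\chi:=0$ elsewhere. Then $\chi$ is of class $\mathcal C^2$, $0\le\chi\le4$, and $\chi\ge1$ for $|x-x_0|\le h_{i+1}$. Moreover $-\chi''\le\nu\chi$ with $\nu:=\pi^2/h_i^2$.

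Put $q:=p_{i+1}-1$, so that $q'=ap_i$ and $q\ge at$. The function
\[
\zeta(t):=R^{q(t)}-1-aLt
\]
is nonnegative, and $\zeta(0)=\zeta'(0)=0$. Let $A_0:=c(Lp_i-6\ln L)^2$, so that $A_0\le A$ on $S_i$. Since $a^2<c$ and $p_i\ge1$, for large $R$ we have on $[0,\tau]$
\[
\zeta''+\nu\zeta\le\big(a^2L^2p_i^2+aLp_i'+\nu\big)R^q\le A_0R^q=A_0\zeta+A_0(1+aLt)\le A_0\zeta+CL^3 .
\]
Therefore $\underline Z:=RL^{-4}\zeta\chi$ satisfies $\Box\underline Z\le A\underline Z+CR/L\le A\underline Z+B$ on $S_i$. It vanishes on $D\setminus S_i$ and has zero initial data. So $\underline Z=\G\Box\underline Z\le\G(A\underline Z+B)$ on $D$, and Lemma \ref{comp} gives $Z\ge\underline Z$. On $S_{i+1}$ we have $\underline Z\ge RL^{-4}\zeta$, which yields \eqref{Zlow}.
\end{proof}

\section{Application to the number of iterations}\label{S3}

\subsection{Monotonicity of damped Newton sequences}

For a sequence \eqref{DN}, we put
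\[
\rho_k:=-F(y_k),\qquad Z_k:=-Y_k,\qquad \Lambda_k:=\sum_{j<k}\lambda_j,\qquad G_k:=g(y_{k+1})-g(y_k)-\lambda_kg'(y_k)Z_k .
\]
By convexity, $G_k\ge0$. As in \cite{MT} and \cite[Lemma 3]{Cl}, the equation for $Y_k$ gives
\begin{equation}\label{line}
F(y_k+\lambda Z_k)=(1-\lambda)F(y_k)+f(y_k+\lambda Z_k)-f(y_k)-\lambda f'(y_k)Z_k .
\end{equation}

\begin{lemma}\label{mono}
Assume \eqref{H} and $\Box y_0=0$, and let $D$ be a causal set on which $w\ge0$. The following statements hold on $D$.
\begin{enumerate}
\item[(i)] $y_{k+1}\ge y_k\ge y_0=Rw$, $\ \rho_k\ge0$, $\ Z_k\ge0$, and
\begin{equation}\label{rec}
Z_k=\G\big(g'(y_k)Z_k+\rho_k\big),\qquad \rho_{k+1}=(1-\lambda_k)\rho_k+G_k .
\end{equation}
\item[(ii)] If $j\le n$ and $\Lambda_n-\Lambda_j\le\frac12$, then $2\rho_n\ge\rho_j+\sum_{j\le k<n}G_k$.
\item[(iii)] If $\Lambda_k\le\frac12$, then $G_k\ge\frac c6\lambda_k^2Z_k$ at each point where $Z_k\ge y_0\ge2$.
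\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{rep}, $y_0=Rw\ge0$, and so $\rho_0=g(y_0)\ge0$. Suppose $y_k\ge0$ and $\rho_k\ge0$. Then $f'(y_k)=-g'(y_k)$, and \eqref{rep} gives the first identity in \eqref{rec}. Lemma \ref{comp} yields $Z_k\ge0$, so $y_{k+1}\ge y_k\ge0$. Now \eqref{line} gives the second identity, and $\rho_{k+1}\ge0$.

(ii) Iterate \eqref{rec} and use $\prod(1-\lambda_k)\ge1-\sum\lambda_k$.

(iii) Let $e:=y_k-y_0$. By (ii), $g(y_0)=\rho_0\le2\rho_k$. With the convexity of $g$, this gives
\[
\Box e=g(y_k)-\rho_k\le g(y_0)+g'(y_k)e-\rho_k\le g'(y_k)e+\rho_k .
\]
Hence $e\le Z_k$ by Lemma \ref{comp}. At a point where $Z_k\ge y_0\ge2$, it follows that $2\le y_k\le y_{k+1}\le3Z_k$. By \eqref{g}, $g''\ge c/(3Z_k)$ between $y_k$ and $y_{k+1}$, and Taylor's formula concludes.
\end{proof}

\subsection{Proof of Theorem \ref{T1} by accumulation of the remainders}

\begin{proof}[Proof of Theorem \ref{T1}]
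We use Section \ref{S22} with $1+\theta<\gamma<e^{\tau^\star\sqrt c}$, and we take $R$ large.

\emph{Step 1. Each step is short.} Let $k$ satisfy $\Lambda_k\le\frac12$. By Lemma \ref{mono}(ii),
\begin{equation}\label{rholow}
\rho_k\ge\tfrac12g(Rw_\ast)\ge RL^2/C\ge R\qquad\text{on } S_0 .
\end{equation}
In view of \eqref{g} and \eqref{rec}, Proposition \ref{growth} then gives, for $i<J$,
\begin{equation}\label{imp}
y_k\ge L^{-6}R^{p_i(t)}\ \text{ on } S_i\quad\Longrightarrow\quad Z_k\ge L^{-4}R^{p_{i+1}(t)}-RL^{-2}\ \text{ on } S_{i+1}.
\end{equation}
The premise holds for $i=0$, because $y_k\ge Rw_\ast$ on $S_0$. So $Z_k\ge R^{1+a\tau'/2}\ge y_0\ge2$ on $\omega$, and Lemma \ref{mono}(iii) gives
\begin{equation}\label{Glow}
G_k\ge\tfrac c6\lambda_k^2Z_k\qquad\text{on }\omega .
\end{equation}
Since $G_k\le\rho_{k+1}$, assumption \eqref{hyp} yields $\lambda_k^2\le CL^2R^{-a\tau'/2}$. In particular $\lambda_k\le1/L$.

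\emph{Step 2. The directions grow.} Suppose that $\Lambda_n\ge2J/L$ for some $n$. For $0\le i\le J$, let $n_i\le n$ be the first index with $\Lambda_{n_i}\ge2i/L$. By Step 1, $\Lambda_{n_i}\le(2i+1)/L\le\frac12$. Hence
\begin{equation}\label{block}
\frac1L\le\sum_{n_i\le k<n_{i+1}}\lambda_k\le\frac12,\qquad 0\le i<J .
\end{equation}
We claim that $y_{n_i}\ge L^{-6}R^{p_i(t)}$ on $S_i$. This is true for $i=0$. If it is true for some $i<J$, then \eqref{imp} applies to all $n_i\le k<n_{i+1}$, because $y_k\ge y_{n_i}$. With \eqref{block}, we get on $S_{i+1}$
\[
y_{n_{i+1}}\ge Rw_\ast+L^{-5}R^{p_{i+1}(t)}-RL^{-2}\ge L^{-6}R^{p_{i+1}(t)},
\]
which proves the claim. Taking $i=J-1$ in \eqref{imp}, we obtain
\[
Z_k\ge L^{-5}R^\gamma\quad\text{on }\omega,\qquad n_{J-1}\le k<n_J .
\]

\emph{Step 3. The remainders add up.} Lemma \ref{mono}(ii), \eqref{Glow}, \eqref{block} and the Cauchy--Schwarz inequality give, on $\omega$,
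\[
\rho_{n_J}\ge\frac c{12}L^{-5}R^\gamma\sum_{n_{J-1}\le k<n_J}\lambda_k^2\ge\frac{c\,R^\gamma}{12\,L^7\,n}.
\]
By \eqref{hyp}, $n\ge R^{\gamma-1}/(CL^9)>R^\theta$.

Thus $\Lambda_n<2J/L\le\frac12$ for all $n\le R^\theta$. For these $n$, \eqref{rholow} gives the lower bound on $\|F(y_n)\|$.
\end{proof}

\subsection{Proof of Theorem \ref{T2} by the optimality of the step}

We use the following consequence of \cite[Theorems 4 and 6, Remark 2]{Cl}. For $A\in L^\infty(Q_T)$ and $B\in L^2(Q_T)$, the equation $\Box Y+AY=B$ has solutions in $\A_0$, and the one that minimizes $\|Y\|^2+\|\partial_xY(1,\cdot)\|_{L^2(0,T)}^2$ satisfies
\begin{equation}\label{cost}
\|Y\|_\infty\le Ce^{C\sqrt{\|A\|_\infty}}\|B\| .
\end{equation}
We put $K':=\{(x,T-t);\ (x,t)\in K\}$ and $U:=Q_T\setminus(K\cup K')$. Note that $\Theta=0$ on $K\cup K'$ and $\Theta>0$ on $U$. We write $\|\cdot\|_K$ for the norm of $L^2(K)$.

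\begin{proof}[Proof of Theorem \ref{T2}]
Since $\Theta\ge0$, we have $\|F(y_k)\|\le\|g(y_0)\|\le\|g(R\bar y)\|\le C_0RL^2$ for all $H\ge0$. So \eqref{hyp} holds, and the lower bound is Theorem \ref{T1} with $\tau^\star=1$. For the upper bound we use Lemma \ref{mono} with $D=K$.

\emph{Step 1. Upper bounds on $K$.} Fix $b>\sqrt c$ with $e^b<e^{\sqrt c}+\delta$. Take $m$ with $m(0)=R\max_Kw$, so that \eqref{super} holds for large $R$. Put
\[
\Gamma:=\frac{m(1)}{m(0)}\le CR^{e^b-1},\qquad M:=g'(m(1))\le CL^2 .
\]
The iteration $z\mapsto Rw+\G g(z)$, started at $Rw$, is nondecreasing and bounded by $m$. It converges to a solution $z\le m$ of $z=Rw+\G g(z)$. Since $y_k-\G g(y_k)=Rw-\G\rho_k\le Rw$, Lemma \ref{comp} gives $y_k\le z\le m$. Then \eqref{G} and \eqref{rec} give $Z_k\le\|\rho_k\|_K+\G(g'(m)Z_k)$. Comparing $Z_k$ with $\|\rho_k\|_K\,m/m(0)$, we obtain
\begin{equation}\label{up}
0\le g'(y_k)\le M,\qquad 0\le Z_k\le\Gamma\|\rho_k\|_K\qquad\text{on } K .
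\end{equation}

Next let $d_k:=g(z)-\Box y_k=g(z)-g(y_k)+\rho_k$. Then $d_k\ge\rho_k$ and $z-y_k=\G d_k$. As $\Box Z_k\ge\rho_k$,
\[
d_{k+1}\le d_k-\lambda_k\rho_k=(1-\lambda_k)d_k+\lambda_k\big(g(z)-g(y_k)\big)\le(1-\lambda_k)d_k+\lambda_kM\G d_k .
\]
With $\kappa:=\sqrt{2M}$, \eqref{G} gives $M\G e^{\kappa t}\le\frac12e^{\kappa t}$. Since $d_0\le g(m(1))$, induction yields
\begin{equation}\label{decay}
0\le\rho_k\le d_k\le g(m(1))\,e^{\kappa t}e^{-\Lambda_k/2}\le R^Ce^{-\Lambda_k/2}\qquad\text{on } K .
\end{equation}

\emph{Step 2. The rest of $Q_T$ is negligible for large $H$.} Fix $R$ and an integer $n$. On $K'$ we have $y_0=0$, by the time-reversed form of \eqref{rep}. By induction, $y_k=Y_k=0$ on $K'$ for all $k$.

On $Q_T$ we have $y_k\le R\|\bar y\|_\infty+\sum_{j<k}\|Y_j\|_\infty$. This one-sided bound controls $\|f'(y_k)\|_\infty$, because $g'$ is nonnegative and nondecreasing. By \eqref{cost} and induction, the norms $\|Y_k\|_\infty$, $k\le n$, are bounded independently of $H$. So there is $P=P(R,n)$ such that
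\[
y_k+\lambda Z_k\le P-H\Theta\qquad\text{for } k\le n,\ \lambda\in[0,1].
\]
By \eqref{line} and induction, $F(y_k+\lambda Z_k)$ and its derivative in $\lambda$ are bounded in $L^\infty(Q_T)$ independently of $H$. They vanish on $K'$ and on $\{H\Theta>P\}$. The measure of $U\cap\{H\Theta\le P\}$ tends to $0$ as $H\to\infty$. Hence, for large $H$, the contributions of $Q_T\setminus K$ to $E(y_k+\lambda Z_k)$ and to its derivative in $\lambda$ are at most $\varepsilon^2/8$ in absolute value, for all $k\le n$ and $\lambda\in[0,1]$.

\emph{Step 3. Counting the steps.} Take such an $H$ and suppose that $\|F(y_k)\|>\varepsilon$ for all $k\le n$. By Step 2,
\begin{equation}\label{eqv}
\|\rho_k\|_K^2\ge\tfrac34\varepsilon^2,\qquad \|F(y_k)\|\le2\|\rho_k\|_K,\qquad k\le n .
\end{equation}
In particular, \eqref{decay} gives $\Lambda_n\le CL$.

Let $j<l\le n$ satisfy $\Lambda_l-\Lambda_j\le\frac14$, and let $j\le k<l$. Put $\Delta_k:=g'(y_{k+1})-g'(y_k)$, which is nonnegative on $K$. Since $\lambda_k<1$ is a minimizer, the derivative of $E(y_k+\lambda Z_k)$ at $\lambda_k$ is nonnegative. By \eqref{line} and Step 2,
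\[
\int_K\rho_{k+1}\Delta_kZ_k\ge\int_K\rho_{k+1}\rho_k-\frac{\varepsilon^2}8\ge\frac34\|\rho_k\|_K^2-\frac{\varepsilon^2}8\ge\frac12\|\rho_k\|_K^2 .
\]
With \eqref{up}, this gives $\|\rho_k\|_K\le2\Gamma\int_K\rho_{k+1}\Delta_k$. Lemma \ref{mono}(ii) gives $\rho_{k+1}\le2\rho_l$ on $K$. The decrease of $E$ and \eqref{eqv} give $\|\rho_l\|_K\le2\|\rho_k\|_K$. Hence
\[
\|\rho_l\|_K\le8\Gamma\int_K\rho_l\Delta_k .
\]
We sum over $k$. The sum of the $\Delta_k$ telescopes and is at most $M$, and $\int_K\rho_l\le\|\rho_l\|_K$. Therefore $l-j\le8\Gamma M$.

So any $\lfloor8\Gamma M\rfloor+1$ consecutive steps before $n$ have a sum larger than $\frac14$. It follows that
\[
n\le(4\Lambda_n+1)(8\Gamma M+1)\le C_1R^{e^b-1}L^3,
\]
with $C_1$ independent of $R$, $n$ and $H$. For large $R$ this fails for $n=\lfloor R^{e^{\sqrt c}-1+\delta}\rfloor$. For this $n$, some $k\le n$ thus satisfies $\|F(y_k)\|\le\varepsilon$.
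\end{proof}

\subsection{Proof of Theorem \ref{T3} by a curvature argument}

We put $\Psi(r):=\sqrt{\max(|r|,4)}$.

\begin{lemma}\label{chord}
Let $r_0,r_1\in\mathbb R$ and $\varphi(\sigma):=(1-\sigma)f_c(r_0)+\sigma f_c(r_1)-f_c((1-\sigma)r_0+\sigma r_1)$. Then
\[
|\Psi(r_1)-\Psi(r_0)|^2\le\frac{2\cdot12^3}c\int_0^1|\varphi(\sigma)|\dd\sigma .
\]
\end{lemma}
\begin{proof}
Exchanging $r_0$ and $r_1$ and changing both signs if necessary, we may assume $r_1\ge|r_0|$. We may also assume $r_1>4$, since otherwise the left side is zero. Let $d:=r_1-r_0\in[0,2r_1]$. Then
\[
0\le\Psi(r_1)-\Psi(r_0)\le\sqrt{r_1}-\sqrt{|r_0|}\le d/\sqrt{r_1}.
\]
For $\sigma\in[\frac34,1]$, the point $(1-\sigma)r_0+\sigma r_1$ lies in $[r_1/2,r_1]$, so $\varphi''(\sigma)\ge cd^2/r_1$ by \eqref{g}. With $h:=\frac1{12}$, this gives
\[
\varphi(\sigma)-2\varphi(\sigma+h)+\varphi(\sigma+2h)\ge h^2cd^2/r_1,\qquad \sigma\in[\tfrac34,\tfrac34+h].
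\]
Integrating in $\sigma$, we find $2\int_0^1|\varphi|\ge h^3cd^2/r_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We use Section \ref{S22} with $1+2\theta<\gamma<e^{\tau^\star\sqrt c}$.

\emph{Step 1. The end point $y:=y_n$ is large.} Since $-f_c(r)=g(r)-g(-r)$, formula \eqref{rep} reads
\[
y=Rw+\G g(y)-\G g(y_-)+\G F(y)\qquad\text{on } D .
\]
Here $w\ge0$ and $|\G F(y)|\le1$, so $y_-\le1+\G g(y_-)$. Lemma \ref{comp} and \eqref{super}, with $b$ and $\ell$ independent of $R$, give $y_-\le C$ on $D$. Hence $y\ge z+\G g(y)$ on $D$, where $z:=Rw-C$ for a larger $C$.

Let $Z:=y-z$. For large $R$ we have $y\ge z\ge Rw_\ast/2$ on $S_0$. Define $A:=c\ln^2(1+y)$ and $B:=R$ on $S_0$, and $A=B:=0$ elsewhere. On $S_0$, $g(y)=AZ+Az\ge AZ+B$. Thus $Z\ge\G(AZ+B)$ on $D$. If $y\ge L^{-6}R^{p_i(t)}$ on $S_i$ with $i<J$, Proposition \ref{growth} gives
\[
y\ge\tfrac12Rw_\ast+L^{-4}R^{p_{i+1}(t)}-RL^{-2}\ge L^{-6}R^{p_{i+1}(t)}\qquad\text{on } S_{i+1}.
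\]
By induction, $y\ge L^{-6}R^\gamma$ on $\omega$. Therefore $\|\Psi(y_n)\|\ge R^{\gamma/2}/(CL^3)$.

\emph{Step 2. Each segment is short.} We apply Lemma \ref{chord} pointwise with $r_0=y_k$ and $r_1=y_{k+1}$. Since $\Box$ is linear,
\[
\varphi(\sigma)=(1-\sigma)F(y_k)+\sigma F(y_{k+1})-F((1-\sigma)y_k+\sigma y_{k+1}).
\]
Integrating over $Q_T$, we get $\|\Psi(y_{k+1})-\Psi(y_k)\|^2\le CRL^2$. We also have $\|\Psi(y_0)\|^2\le CR$. So $\|\Psi(y_n)\|\le C(n+1)L\sqrt R$. With Step 1, $n+1\ge R^{(\gamma-1)/2}/(CL^4)$, and the result follows.
\end{proof}

\section{Proof of Theorem \ref{T4} by a truncated Newton method}\label{S4}

We first select the linear controls by prescribing $\partial_xy(0,\cdot)$ on $(1,T-1)$. For $B\in L^2(Q_T)$, extended by zero for $t\notin(0,T)$, let
\[
\phi_B(t):=\begin{cases}\int_0^1B(\xi,t-\xi)\dd\xi,& t<1,\\ 0,&1\le t\le T-1,\\ \int_0^1B(\xi,t+\xi)\dd\xi,&t>T-1,\end{cases}
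\]
and
\[
\cS B(x,t):=\frac12\int_{t-x}^{t+x}\phi_B-\frac12\int_0^x\int_{t-(x-\xi)}^{t+(x-\xi)}B(\xi,s)\dd s\dd\xi .
\]
We define $\psi:Q_T\to[0,2]$ by $\psi:=t$ on $K$, $\psi:=T-t$ on $K'$ and $\psi:=1+x$ on $U$.

\begin{lemma}\label{S}
We have $\cS B\in\A_0$, $\Box\cS B=B$ and $\|\partial_x\cS B(1,\cdot)\|_{L^2(0,T)}\le C\|B\|$. If $|B|\le h(\psi)$ with $h\ge0$ continuous, then
\[
|\cS B|\le\int_0^\psi(\psi-s)h(s)\dd s .
\]
\end{lemma}
\begin{proof}
The function $\cS B$ is d'Alembert's solution of $\Box y=B$ in the variable $x$, with Cauchy data $(0,\phi_B)$ at $x=0$. Its first derivatives are combinations of $\phi_B(t\pm x)$ and of integrals of $B$ along characteristics. This gives the regularity and the bound on the control.

By Fubini's theorem, $\int_{t-x}^{t+x}\phi_B$ is the integral of $B$ over
\[
\{(\xi,s)\in K;\ |s+\xi-t|<x\}\cup\{(\xi,s)\in K';\ |s-\xi-t|<x\}.
\]
For $(x,t)\in K$, removing the triangle $\{|s-t|<x-\xi\}$ from this set leaves the domain of integration of $\G$. So $\cS B=\G B$ on $K$, and the time-reversed identity holds on $K'$. Hence $\cS B\in\A_0$, and the last estimate on $K\cup K'$ is \eqref{G}.

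For $(x,t)\in U$, the kernel of $\cS$ is at most $\frac12$ in absolute value. It is supported in the union of $K$, $K'$ and the above triangle. Therefore
\[
|\cS B(x,t)|\le\int_0^1(1-s)h(s)\dd s+\int_0^x(x-\xi)h(1+\xi)\dd\xi\le\int_0^{1+x}(1+x-s)h(s)\dd s .\qedhere
\]
\end{proof}

Under the assumption of Theorem \ref{T4}, there is $b>0$ such that $|f(r)|\le b^2\mu\ln^2\mu$ whenever $\mu\ge\max(|r|,3)$. Let $y_0:=R\bar y$. Take $m$ with this $b$ and $m(0)=3+\|y_0\|_\infty$, and put $N:=m(2)\le R^C$. The algorithm is
\begin{equation}\tag{TN}\label{TN}
\hat y_k:=\max(-N,\min(N,y_k)),\qquad y_{k+1}=y_0-\cS\big[f(\hat y_k)+f'(\hat y_k)(y_{k+1}-\hat y_k)\big].
\end{equation}
Thus $y_{k+1}\in\A$ is a controlled solution of the equation linearized at $\hat y_k$.

\begin{proof}[Proof of Theorem \ref{T4}]
Let $M:=1+\max_{[-N,N]}|f'|\le CL^2$ and $\kappa:=\sqrt{5M}$, so that $e^{2\kappa}\le R^C$. Put $|z|_\ast:=\|e^{-\kappa\psi}z\|_\infty$. By Lemma \ref{S},
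\[
|\cS B|_\ast\le\frac{|B|_\ast}{5M}.
\]
So the linear equation in \eqref{TN} has a unique bounded solution. By Lemma \ref{S} and \eqref{m}, the map $y\mapsto y_0-\cS f(y)$ preserves the set $\{y\in L^\infty(Q_T);\ |y|\le m(\psi)\}$. It is a contraction there for $|\cdot|_\ast$. Its fixed point $y^\ast\in\A$ satisfies $F(y^\ast)=0$ and $|y^\ast|\le N$.

Let $e_k:=y_k-y^\ast$. Then $|\hat y_k-y^\ast|\le|e_k|$ and
\[
e_{k+1}=-\cS\big[f'(\hat y_k)e_{k+1}+q_k\big],\qquad q_k:=f(\hat y_k)-f(y^\ast)-f'(\hat y_k)(\hat y_k-y^\ast).
\]
Hence $|e_{k+1}|_\ast\le|q_k|_\ast/(4M)$. As $|q_k|\le2M|e_k|$, we get $|e_{k+1}|_\ast\le\frac12|e_k|_\ast$, and so
\[
\|e_k\|_\infty\le2Ne^{2\kappa}2^{-k}\le R^C2^{-k}.
\]
With a larger $C$, the same bound holds for $\Box e_k$, by the equation for $e_k$. It then holds for $v_k-v^\ast$, by Lemma \ref{S} and $e_k=\cS\Box e_k$. It also holds for $F(y_k)=\Box e_k+f(y_k)-f(y^\ast)$, since $\|y_k\|_\infty\le R^C$.

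If $f'$ is $\alpha$-H\"older continuous, then $|q_k|\le C|e_k|^{1+\alpha}$. So there is $P\in[1,R^C]$ such that $P\|e_{k+1}\|_\infty\le(P\|e_k\|_\infty)^{1+\alpha}$ for all $k$. By the first part, $P\|e_{k_0}\|_\infty\le\frac12$ for some $k_0\le CL$, and the last assertion follows.
\end{proof}

\section{Comparison with numerical simulations}\label{S5}

In the proofs above, the number of iterations is governed by the ratio between the size of the solution on $K$ and the size of the data. For the problem \eqref{test} with $c=1$, the following values come from \cite[Tables 2 and 3]{Cl}. Here $k^\star$ is the number of iterations needed to reach $\|F(y_k)\|\le10^{-5}$. Those computations use a time cut-off in the cost of the controls, which \eqref{DN} allows.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$R$ & $20$ & $50$ & $100$ & $500$\\
\hline
$k^\star$ & $13$ & $31$ & $62$ & $444$\\
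$\|y_{k^\star}\|/R$ & $5.7$ & $17$ & $41$ & $378$\\
\hline
\end{tabular}
\end{center}

The two rows grow together. The slope of $\ln k^\star$ against $\ln R$ rises from $0.95$ to $1.22$, which is still below $e-1\approx1.72$. Our theorems are asymptotic and do not predict these particular values.

\section{Conclusion and perspectives}\label{S6}

The first phase of the least-squares algorithm can last a power of the size of the data, even when the constant in the growth condition on $f'$ is arbitrarily small. On the test problem \eqref{test}, no choice of linear controls and of steps in $[0,1]$ avoids this while $E$ decreases, and no polygonal descent path does. A logarithmic number of iterations becomes possible once $E$ is allowed to increase. Three questions remain.

\begin{enumerate}
\item \textbf{The exact exponent for $f_c$.} Theorem \ref{T2} uses the one-sided non-linearity and a special initial guess in order to neglect the region $U$. For $f_c$ and $y_0=R\bar y$ we prove only the lower bound, and the region $U$ might make (LS) slower still. We also do not know whether the exponent of Theorem \ref{T3} is optimal.

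\item \textbf{The opposite sign.} For $f=-f_c$, the comparison principle on $K$ is lost and our argument gives no lower bound.

\item \textbf{Large growth constants.} Theorem \ref{T4} shows that a constructive method needs no smallness condition. We do not settle whether (LS) itself converges from every initial guess without one.
\end{enumerate}

\end{document}
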